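# Optimal Detection Delay for Replay and Input-Eavesdropping Attacks on LQG Systems: Five Asymptotic Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known linear Gaussian plant under LQG control, all of whose sensor messages are forged from an unknown fixed time on. The attacker knows the model and the defender's policy, and observes the control input through a known stable rational filter in independent white Gaussian noise. Replay belongs to the special case in which this filter is zero. The defender may use any causal randomized control law and alarm rule, without amplitude limits, subject to a fixed average performance loss and a false alarm rate $\alpha$. We prove that, as $\alpha\to0$, the smallest worst-case expected detection delay follows exactly one of five laws:

$$\frac1{2\alpha},\qquad \frac{\log(1/\alpha)}{\mathcal I},\qquad \big(\log(1/\alpha)\big)^{\frac1{2k}},\qquad \frac{\log\log(1/\alpha)}{2\log\delta},\qquad d\log^*(1/\alpha).$$

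The third law holds up to constant factors, and the others are asymptotically exact. An $H^\infty$ condition separates the first two. The last three are determined by the zeros and delays of the attacker's filter that the plant does not share.

## I. Introduction

A controller that receives its measurements over a network needs evidence that they come from the plant. The replay attack of [2] shows that plausible statistics are not such evidence. The usual remedy is to add a private watermark to the input and look for its effect in the output [2]–[4]. For a Gaussian watermark and a given attack distribution, sequential tests achieve a delay proportional to $\log(1/\alpha)$, where $\alpha$ is the false alarm level [5]. In [6] the watermark is switched on only under suspicion, and [7] treats nonlinear plants.

Khazraei, Kebriaei and Salmasi [1] proposed a different mechanism. They generate the detector signal by feedback from the estimation error, so that the residual diverges exponentially during a replay. They also observe [1, Remark 3] that an attacker with the model and enough access to the loop signals can defeat the method. This raises two questions. Against which attackers can divergence be forced? And how fast can any method detect an attacker with a given view of the input?

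Several special situations have been studied. An attacker with the model and full access can be covert [8]. Robust watermarks against an attacker who reads some of the inputs are designed in [9], and the reaction delay of a spoofer is exploited in [10]. For static Gaussian observations, perfect simulation is characterized in [11] and optimal forgery in [12]. To our knowledge, the optimal delay over all control laws and tests, against all causal attackers with a given view of the input, has not been determined.

We determine it as $\alpha\to0$, for a known Gaussian plant, a fixed loss budget and unbounded inputs. The attacker's view, which we call the *tap*, is a known stable rational filter followed by independent Gaussian noise. The contributions are as follows.

1. If the plant's response to the input is a stable causal function of the tap's response, no detector can force divergence. Either the forgery is perfect, or the optimal delay is logarithmic, with a constant given by a convex problem.
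2. If this function is causal but necessarily unstable, the defender can excite the zero dynamics of the tap. A zero of excess order $k$ on the unit circle gives a delay of order $(\log(1/\alpha))^{1/(2k)}$. A dominant nonminimum-phase zero of modulus $\delta$ gives $\log\log(1/\alpha)/(2\log\delta)$.
3. If there is no causal function of this kind, the optimal delay is asymptotic to $d\log^*(1/\alpha)$. For attackers with no tap, a class that contains replay, $d$ is the relative degree of the plant.
4. These cases are exhaustive for multivariable systems (Proposition 1). The upper bounds cover nonlinear, time-varying and randomized attackers (Theorem 1). The lower bounds cover equally general defenders (Theorem 2).

Several ideas are borrowed. Our probing signals are zero-dynamics attacks [13] with the roles of the two players exchanged. Kullback–Leibler divergence measures stealthiness as in [14]. Testing intermittently, so that the budget does not affect the leading term, comes from [15], [16]. Rare signals whose sizes form a tower of exponentials were used for feedback communication by Zigangirov and by Gallager and Nakiboğlu; see [17], which also proves a converse of that form. We further use Leech's theorem [18], the optimality of linear rules in Gaussian quadratic teams [19], and a change of measure on a window as in [20].

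## II. PRELIMINARIES

### A. System Model

The plant is

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$

with $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The noises $w,v$ are independent, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. For weights $W\succeq0$ and $U\succ0$, the cost is

$$J=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\big[x^T(t)Wx(t)+u^T(t)Uu(t)\big].$$

We assume that $(A,B,C)$ is minimal and that the filtering and control Riccati equations have stabilizing solutions $\Sigma_e$ and $P$. The initial state is $\mathcal N(0,\Sigma_e)$ and is independent of the noises.

### B. Controller Structure

Let $H=C\Sigma_eC^T+R$, $L=\Sigma_eC^TH^{-1}$ and $K=-(B^TPB+U)^{-1}B^TPA$. The normalized residual and the Kalman filter, started at $\hat x(0|-1)=0$, are

$$r(t)=H^{-1/2}\big(y(t)-C\hat x(t|t-1)\big),$$
$$\hat x(t)=\hat x(t|t-1)+LH^{1/2}r(t),\qquad \hat x(t+1|t)=A\hat x(t)+Bu(t).$$

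At each step the defender may draw a fresh private random variable, called a key. A *policy* chooses $u(t)$, and decides whether to raise an alarm at $t$, as measurable functions of the keys and received outputs up to $t$. Alarms do not stop the system.

Without attack, the estimation error does not depend on the input. Hence, for every policy, the $r(t)$ are i.i.d. $\mathcal N(0,I)$ and independent of the keys. Define the detector signal $\xi=u-K\hat x$, and let $J^*$ be the optimal LQG cost. Completion of squares gives

$$J\le J^*+\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\big[\xi^T(t)(B^TPB+U)\xi(t)\big].\tag{2}$$

We write transfer functions in the unit delay $\lambda$, and signals vanish before time zero. A rational function is *causal* if it has no pole at $0$, and *stable* if it has none in $|\lambda|\le1$. By linearity of the filter,

$$r=z-Fu,\qquad F(\lambda)=\sum_{j\ge1}F_j\lambda^j,\quad F_j=H^{-1/2}C(A-ALC)^{j-1}B,\tag{3}$$

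where $z$ is the residual that the filter would compute from $y$ with zero input. The function $F$ is stable, and the map $y\mapsto z$ is causal with a causal inverse. Identity (3) holds whether or not $y$ is authentic.

**Notation:** The Euclidean norm is $|\cdot|$, and $\ell=\log(1/\alpha)$. With $a_0=1$ and $a_{j+1}=e^{a_j}$, we put $\log^*x=\min\{j:a_j\ge x\}$. The letter $c$ denotes positive constants that may change from line to line. They never depend on $\alpha$, the horizon $n$ or the policy. The symbol $\asymp$ means equality up to such constants.

## III. PROBLEM FORMULATION

### A. Attack Model

The attacker observes

$$o(t)=(Gu)(t)+e(t),\qquad G(\lambda)=\sum_{j\ge1}G_j\lambda^j.\tag{4}$$

The tap $G$ is real, rational, stable and known to both players, and its output may have any dimension. The $e(t)$ are i.i.d. $\mathcal N(0,I)$ and independent of $x(0),w,v$ and the keys. Thus $o(t)$ may contain information on $u(t-1)$, the last input that affects $y(t)$.

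An *attack at time* $\nu$, where $\nu$ is deterministic and unknown to the defender, replaces every $y(t)$ with $t>\nu$. The replacement is an arbitrary measurable function of $y(0),\dots,y(t-1)$, of $o(0),\dots,o(t)$, and of independent private randomness. Here $y$ denotes the sequence received by the controller. The attacker knows the model and the policy, but not the keys. It may also drive the physical plant with any destructive input, which has no effect on the defender's data. Choosing $y(t)$ is equivalent to choosing $z(t)$ in (3).

**Remark 1.** Replay, $y(t)=y(t-\tau)$, and simulation of a virtual plant are attacks with $G=0$. Other choices of $G$ describe noisy access to all or some of the inputs, access with latency, or a filtered side channel.

### B. Optimization Problem

Let $T_\nu=\min\{n\ge1:\text{there is an alarm at }\nu+n\}$. We write $\mathbb P,\mathbb E$ for normal operation and $\mathbb P^a,\mathbb E^a$ for an attack. The delay of a policy is

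$$D=\sup_{\nu}\ \sup_{\text{attacks at }\nu}\mathbb E^aT_\nu .$$

Fix a loss budget $\varepsilon>0$. A policy is *admissible* if, in normal operation,

$$J\le J^*+\varepsilon,\qquad \limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb P(\text{alarm at }t)\le\alpha.\tag{5}$$

We seek $D^*(\alpha)$, the infimum of $D$ over admissible policies.

### C. Zeros of the Tap

Let $\mathbf F_n$ and $\mathbf G_n$ be the block lower triangular Toeplitz matrices that map inputs at times $0,\dots,n-1$ to the responses of $F$ and $G$ at times $1,\dots,n$. For a causal $\Phi=\sum_{j\ge0}\Phi_j\lambda^j$, let $\mathbf\Phi_n$ have blocks $\Phi_{t-s}$, $0\le s\le t<n$. Then $\Phi G=F$ implies $\mathbf\Phi_n\mathbf G_n=\mathbf F_n$. Define

$$\gamma_n=\sup\{|\mathbf F_n\zeta|:\ |\mathbf G_n\zeta|\le1\}\in[0,\infty].$$

This measures how much more visible an input can be at the sensors than at the tap. Delaying $\zeta$ by one step shows that $\gamma_n$ is nondecreasing.

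**Proposition 1.** *Exactly one of the following cases holds.*

1. *$\sup_n\gamma_n\le1$. Then $\Phi G=F$ has a solution in $H^\infty$ with real coefficients and $\|\Phi\|_\infty\le1$.*
2. *$1<\sup_n\gamma_n<\infty$. Then $\Phi G=F$ has stable rational solutions, and they are dense among its solutions in $H^2$.*
3. *$\gamma_n\asymp n^k$ as $n\to\infty$, for an integer $k\ge1$. In this case put $\delta=1$.*
4. *$\gamma_n^{1/n}\to\delta$ for some $\delta\in(1,\infty)$.*
5. *$\gamma_n=\infty$ for some $n$. Let $d$ be the least such $n$.*

*In Cases 3 and 4 there is a causal rational solution $\Phi^\circ$ with*

$$\|\mathbf\Phi_n^\circ\|_{\rm Fro}^2\le c\,n^{2k}\delta^{2n},\tag{6}$$

*where in Case 4 $k$ is some positive integer. Moreover, for all large $n$ there is a real $\zeta_n$ with*

$$|\mathbf F_n\zeta_n|=1,\qquad|\zeta_n|\le n^c,\qquad|\mathbf G_n\zeta_n|\le\begin{cases}c\,n^{-k}&\text{in Case 3},\\ c\,\delta^{-n}&\text{in Case 4}.\end{cases}\tag{7}$$

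*Proof.* The stable real rational functions form a principal ideal domain. Hence $G$ has a Smith form

$$G=Y\begin{bmatrix}\operatorname{diag}(g_1,\dots,g_\rho)&0\\0&0\end{bmatrix}Z,$$

where $Y,Z$ are stable with stable inverses and each $g_i\ne0$. Let $b_i$ be the $i$-th column of $Z^{-1}$, and put $f_i=Fb_i$. For $i\le\rho$, the vector $Gb_i$ is $g_i$ times a column of $Y$. For $i>\rho$ it is zero.

Suppose that $f_i\neq0$ for some $i>\rho$, or that some $f_i/g_i$ has a pole at $0$. Then $Gb_i$ vanishes at $0$ to a higher order than $Fb_i$, and Case 5 holds. Otherwise

$$\Phi^\circ=[\,f_1/g_1,\ \dots,\ f_\rho/g_\rho,\ 0\,]\,Y^{-1}$$

is a causal solution, and $\gamma_n\le\|\mathbf\Phi_n^\circ\|$.

Suppose that $\Phi^\circ$ is stable. Then $\gamma_n$ is bounded. The $H^2$ solutions are obtained by replacing the zero block of $\Phi^\circ Y$ with an arbitrary $H^2$ function. Approximating that function by polynomials proves the density claim.

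For Case 1 we use Leech's theorem [18]. It states that for matrix functions $M_1,M_2\in H^\infty$, the equation $M_1X=M_2$ has a solution in $H^\infty$ with $\|X\|_\infty\le1$ if and only if their Toeplitz operators satisfy $T_{M_1}T_{M_1}^*\succeq T_{M_2}T_{M_2}^*$. Take $M_1=G^T/\lambda$ and $M_2=F^T/\lambda$. After time reversal, the finite sections of this inequality read $\mathbf G_n^T\mathbf G_n\succeq\mathbf F_n^T\mathbf F_n$, that is, $\gamma_n\le1$. Put $\Phi=X^T$. Taking real parts of its coefficients preserves both the equation and the norm bound.

Suppose finally that $\Phi^\circ$ is unstable. Among the poles of the $f_i/g_i$ of smallest modulus, choose one of highest order. Call it $1/\mu$, let $k$ be its order and $i$ its index, and put $\delta=|\mu|\ge1$. Partial fractions give $\|\Phi_j^\circ\|\le c(j+1)^{k-1}\delta^j$. This proves (6) and $\gamma_n\le cn^k\delta^n$.

Let $k'$ be the order of the zero of $g_i$ at $1/\mu$.

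- If $\delta>1$, use the input $\zeta=b_i(1-\mu\lambda)^{-k'}$. Then $G\zeta$ is stable, while $1/\mu$ is a pole of $F\zeta$ and is its only pole in the closed disk. So for large $n$ the first $n$ samples of $\zeta$ satisfy $|\mathbf G_n\zeta|\le c$, $|\mathbf F_n\zeta|\ge\delta^n/c$ and $|\zeta|\le cn^{k'}\delta^n$.
- If $\delta=1$, use $\zeta=b_i(1-\mu\lambda)^{-k'-1}$. The only poles of $G\zeta$ and $F\zeta$ in the closed disk are at $1/\mu$, with orders $1$ and $k+1$. So $|\mathbf G_n\zeta|\le c\sqrt n$, $|\mathbf F_n\zeta|\ge n^{k+1/2}/c$ and $|\zeta|\le cn^{k'+1/2}$.

Take the real or the imaginary part of $\zeta$, whichever has the larger image under $\mathbf F_n$, and normalize it. This gives (7), and with it the lower bound on $\gamma_n$ required for Case 3 or Case 4. ∎

To describe the constant in Case 2, let $\psi(x)=\frac12(x-1-\log x)$ for $x>1$ and $\psi(x)=0$ for $x\le1$. For a matrix $M$ put $\Psi(M)=\operatorname{tr}\psi(MM^*)$. Define

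$$\mathcal I(\Phi)=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi\big(\Phi(e^{\mathrm i\omega})\big)\,d\omega,\qquad \mathcal I=\inf\{\mathcal I(\Phi):\ \Phi\text{ real, rational, stable},\ \Phi G=F\}.\tag{8}$$

The finite-horizon version is

$$\mathcal I_n=\min\{\Psi(M):\ M\text{ real and block lower triangular},\ M\mathbf G_n=\mathbf F_n\}.$$

Hadamard's inequality in an eigenbasis of $MM^*$, followed by scalar maximization, gives

$$\Psi(M)=\max_{0\preceq\Theta\prec I}\tfrac12\big[\operatorname{tr}(\Theta MM^*)+\log\det(I-\Theta)\big],\tag{9}$$

with maximizer $\Theta=2\psi'(MM^*)$. We use three consequences.

- $\Psi$ is convex, and $|\Psi(M)-\Psi(M')|\le(\|M\|_{\rm Fro}+\|M'\|_{\rm Fro})\|M-M'\|_{\rm Fro}$.
- Taking $\Theta=I/2$ shows that $\Psi(M)$ is at least $\|M\|_{\rm Fro}^2/4$ minus the number of rows.
- Taking $\Theta$ block diagonal shows that $\Psi(M)$ is at least the sum of $\Psi$ over the diagonal blocks of $M$.

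In particular, $\mathcal I(\cdot)$ is convex, continuous and coercive on $H^2$. It is therefore weakly lower semicontinuous.

**Proposition 2.** *In Case 2, $0<\mathcal I<\infty$ and $\mathcal I\le\liminf_n\mathcal I_n/n$.*

*Proof.* By Proposition 1, $\mathcal I$ is finite and equals the infimum over real $H^2$ solutions. That infimum is attained, by weak compactness. If it were zero, the minimizer would satisfy $\|\Phi\|_\infty\le1$, and so $\gamma_n\le1$ for all $n$. Hence $\mathcal I>0$.

Let $M=[M_{ts}]_{0\le s\le t<n}$ attain $\mathcal I_n$. Comparison with a stable solution gives $\mathcal I_n=O(n)$, so $\|M\|_{\rm Fro}=O(\sqrt n)$. Put

$$\bar\Phi^{(n)}(\lambda)=\frac1n\sum_{s\le t}M_{ts}\lambda^{t-s}.$$

For each $\omega$, its values at the $n$ points $e^{\mathrm i(\omega+2\pi l/n)}$ are the diagonal blocks of $M$ in a unitary Fourier basis. The sum of $\Psi$ over these values is thus at most $\Psi(M)$. Integrating over $\omega$ gives $\mathcal I(\bar\Phi^{(n)})\le\mathcal I_n/n$.

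The constraint on $M$ says that $\sum_{i<j}M_{t,t-i}G_{j-i}=F_j$ whenever $t\ge j-1$. So for fixed $j$, the coefficient of $\lambda^j$ in $\bar\Phi^{(n)}G$ is $F_j+O(n^{-1/2})$. Along a subsequence that realizes the lower limit, take a weak limit point $\Phi$ of $\bar\Phi^{(n)}$ in $H^2$. It satisfies $\Phi G=F$ and $\mathcal I(\Phi)\le\liminf_n\mathcal I_n/n$. ∎

Each case is assigned the delay scale $\mathcal D(\alpha)$ of Table I.

**Table I. The five regimes, with $\ell=\log(1/\alpha)$**

| Case | Best causal solution of $\Phi G=F$ | $\mathcal D(\alpha)$ |
|---|---|---|
| 1 | $H^\infty$ norm at most one | $1/(2\alpha)$ |
| 2 | stable, norm greater than one | $\ell/\mathcal I$ |
| 3 | pole of order $k$ on the unit circle | $\ell^{1/(2k)}$ |
| 4 | unstable mode of modulus $\delta>1$ | $\log\ell/(2\log\delta)$ |
| 5 | none exists | $d\log^*(1/\alpha)$ |

## IV. ATTACK DETECTOR SIGNAL DESIGN

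Our policies are built from *experiments*. In an experiment of length $n$ starting at $t_0$, the defender draws $\zeta=(\zeta(0),\dots,\zeta(n-1))$ with a fresh key and applies

$$u(t_0+i)=u_0(t_0+i)+\zeta(i).$$

Here $u_0$ is the output of a copy of the LQG controller. The copy starts from $\hat x(t_0|t_0-1)$, receives the same $y$, and ignores $\zeta$. The result is $\mathbf r=(r(t_0+1),\dots,r(t_0+n))$. The next experiment can start at $t_0+n$.

**Proposition 3.** *(a) The sum of $\xi^T(B^TPB+U)\xi$ over an experiment is at most $c_0|\zeta|^2$, where $c_0$ does not depend on $n$.*

*(b) Suppose that an attack began at $\nu\le t_0$. Condition on the attacker's private randomness and on everything that precedes the drawing of $\zeta$. Then*

$$\mathbf r=\bar z-\mathbf F_n\zeta,\qquad\bar o=\mathbf G_n\zeta+\mathbf e,\tag{10}$$

*where $\mathbf e$ is standard normal and independent of $\zeta$, and $\bar z(i)$ is a function of $\bar o(1),\dots,\bar o(i)$.*

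*Proof.* The difference $\Delta$ between the predictions of the filter and of the copy obeys $\Delta(i+1)=(A-ALC)\Delta(i)+B\zeta(i)$, with $\Delta(0)=0$. Also $\xi=\zeta-K(I-LC)\Delta$. The map from $\zeta$ to $\xi$ is stable, which proves (a).

For (b), $u_0(t_0+i-1)$ is determined by the conditioning and the outputs received up to $t_0+i-1$. So is $o(t_0+i)-\bar o(i)$. By induction, $y(t_0+i)$ is a function of $\bar o(1),\dots,\bar o(i)$. Now use (3), and absorb into $\bar z$ the response of $F$ to $u_0$ and to the inputs before $t_0$. ∎

### A. Performance Loss

A *challenge* is a sequence of experiments that ends in a pass or an alarm. Its course depends only on its own keys and residuals. Its *energy* is the sum of the $|\zeta|^2$. When no challenge is running, the defender starts one with probability $q$, and otherwise applies $u=K\hat x$.

**Proposition 4.** *Assume the following.*

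- *In normal operation a challenge has mean energy and mean duration at most $\mathcal E$, and ends in an alarm with probability at most $\alpha$.*
- *Under every attack, and conditionally on the past, a challenge that is running at $\nu$ or starts later has mean remaining duration at most $\tau$.*
- *Under every attack, and conditionally on the past, a challenge that starts at or after $\nu$ is passed with probability at most $\beta<1$.*

*If $c_0q\mathcal E\le\varepsilon$, the policy is admissible and*

$$D\le q\mathcal E\tau+\frac{1/q+\tau}{1-\beta}.\tag{11}$$

*Proof.* On average at most $qN$ challenges start before time $N$. Together with (2) and Proposition 3(a), this gives (5).

The probability that an earlier challenge is still running at $\nu$ is at most $q\sum_{i\ge1}\mathbb P(\text{duration}>i)\le q\mathcal E$. This accounts for the first term of (11). The mean number of further challenges up to the first alarm is at most $1/(1-\beta)$. Each of them, with the wait before it, takes conditional mean time at most $1/q+\tau$. ∎

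### B. Detection of the attack

For Case 2 we need one statistic that works against every nonlinear attacker.

**Proposition 5.** *In Case 2, for every $n$ there are an experiment of length $n$ with finite mean energy and a bounded nonconstant score $X=X(\mathbf r)$ with two properties. In normal operation, $\mathbb E e^X\le1$. Under (10), $\mathbb E^aX\ge\mathcal I_n-3$ for every causal $\bar z$.*

*Proof.* We proceed in four steps.

*Choice of the quadratic form.* Let $M_*$ attain $\mathcal I_n$, and put $\Theta_*=2\psi'(M_*M_*^T)$. Since $\psi$ is continuously differentiable, $\Psi(M)$ and the convex function $\frac12\operatorname{tr}(\Theta_*MM^T)$ have the same gradient at $M_*$. So $M_*$ also minimizes the latter on the affine constraint set. Add a small multiple of $I$ to $\Theta_*$. By (9), we obtain $\Theta$ with $\theta_0I\preceq\Theta\prec I$, $\theta_0>0$, such that every feasible $M$ satisfies

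$$\tfrac12\big[\operatorname{tr}(\Theta MM^T)+\log\det(I-\Theta)\big]\ge\mathcal I_n-1.$$

*Linear attackers.* Let $\zeta\sim\mathcal N(0,\sigma^2I)$. If $\bar z=M\bar o$ with $M$ block lower triangular, then

$$\mathbb E^a\,\mathbf r^T\Theta\mathbf r=\sigma^2\|\Theta^{1/2}(M\mathbf G_n-\mathbf F_n)\|_{\rm Fro}^2+\operatorname{tr}(\Theta MM^T).$$

As $\sigma\to\infty$, the minimizers of this expression stay bounded and their limit points are feasible. We can therefore fix $\sigma$ so that every linear attacker satisfies

$$\tfrac12\big[\mathbb E^a\,\mathbf r^T\Theta\mathbf r+\log\det(I-\Theta)\big]\ge\mathcal I_n-2.\tag{12}$$

*Bounded nonlinear attackers.* Project each coordinate of $\bar z(i)$ orthogonally onto the linear span of the coordinates of $(\zeta,\mathbf e)$. An element of this span that is orthogonal to $\bar o(1),\dots,\bar o(i)$ is independent of them, and hence orthogonal to $\bar z(i)$. So the projection of $\bar z$ is $M\bar o$ with $M$ block lower triangular. The remainder is orthogonal to $M\bar o-\mathbf F_n\zeta$, and can only increase $\mathbb E^a\mathbf r^T\Theta\mathbf r$. Thus (12) holds for every bounded causal $\bar z$.

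*Truncation.* Write $\chi=\mathbf F_n\zeta$, $\|x\|_\Theta^2=x^T\Theta x$ and $a=4/\sqrt{\theta_0}$, and let $b>0$. Given any causal $\bar z$, let $z'$ agree with $\bar z$ before the first $i$ at which $|\bar z(i)|>a^ib$, and vanish from that $i$ on. Then $z'$ is causal and $|z'|\le2a^nb$.

If $|\chi|\le b$ and the cut occurs at $i$, then $|z'-\chi|\le2a^{i-1}b$ and $|\bar z-\chi|\ge a^ib/2$. By the choice of $a$, this gives $\|z'-\chi\|_\Theta\le\|\bar z-\chi\|_\Theta$. If there is no cut, the two sides are equal. Hence, with $\Lambda=9a^{2n}b^2$, we always have

$$\|z'-\chi\|_\Theta^2\le\min\{\|\bar z-\chi\|_\Theta^2,\Lambda\}+9a^{2n}|\chi|^2\,\mathbf 1\{|\chi|>b\}.$$

Choose $b$ so that the last term has mean at most $2$. This choice does not depend on the attacker. Put

$$X=\tfrac12\big[\min\{\mathbf r^T\Theta\mathbf r,\Lambda\}+\log\det(I-\Theta)\big].$$

Applying (12) to $z'$ gives $\mathbb E^aX\ge\mathcal I_n-3$. In normal operation $\mathbb E\exp(\frac12\mathbf r^T\Theta\mathbf r)=\det(I-\Theta)^{-1/2}$, so $\mathbb Ee^X\le1$. ∎

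**Theorem 1.** *In the model of Sections II and III, fix $\varepsilon>0$ and let $\alpha\to0$. Then $D^*(\alpha)\le(1+o(1))\mathcal D(\alpha)$ in Cases 1, 2, 4 and 5, and $D^*(\alpha)\le c\,\mathcal D(\alpha)$ in Case 3.*

*Proof.* **Case 1.** Use the LQG controller, and raise alarms with period $\lceil1/\alpha\rceil$ and a uniformly random phase. Then $D=(\lceil1/\alpha\rceil+1)/2$.

**Case 2.** Fix $\eta\in(0,1)$. By Proposition 2, choose $n$ with $\mathcal I_n-3\ge(1-\eta)n\mathcal I$. A challenge repeats the experiment of Proposition 5 and forms the running sum $S$ of the scores. It ends in an alarm when $S\ge\ell$, and in a pass when $S\le-b$.

In normal operation $e^S$ is a supermartingale, so the alarm probability is at most $e^{-\ell}=\alpha$. Also $\mathbb EX<0$ by Jensen's inequality. By Wald's identity, $\mathcal E$ can then be chosen independently of $\alpha$.

Under attack the scores are bounded and have conditional mean at least $(1-\eta)n\mathcal I$. By Hoeffding's lemma, $e^{-sS}$ is a supermartingale for some $s>0$ that does not depend on $b$. So we may take $\beta=e^{-sb}$. Optional stopping, from any starting value above $-b$, shows that we may take

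$$\tau=n+\frac{\ell+b+\sup|X|}{(1-\eta)\mathcal I}.$$

Choose constants $b$ and $q$ such that $\beta\le\eta$, $q\mathcal E\le\eta$ and $c_0q\mathcal E\le\varepsilon$. Then (11) gives $\limsup_{\alpha\to0}D^*\mathcal I/\ell\le\eta/(1-\eta)+(1-\eta)^{-2}$. Let $\eta\to0$.

**A common stage for Cases 3–5.** Suppose that $|\mathbf F_n\zeta_n|=1$ and $|\mathbf G_n\zeta_n|\le1/s$. Run the experiment $\zeta=\theta\zeta_n$ with a secret $\theta\sim\mathcal N(0,s^2)$. The stage is passed if

$$|\langle\mathbf F_n\zeta_n,\mathbf r\rangle|\le h.$$

In normal operation the inner product is standard normal, so the stage fails with probability at most $e^{-h^2/2}$.

Under attack the inner product is $\langle\mathbf F_n\zeta_n,\bar z\rangle-\theta$. Given all of $\bar o$, the first term is fixed, and $\theta$ is Gaussian with variance $(s^{-2}+|\mathbf G_n\zeta_n|^2)^{-1}\ge s^2/2$. Hence the stage is passed with probability at most $2h/s$.

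A challenge runs a list of such stages. It ends in a pass at the first stage that is passed, and in an alarm if all of them fail. Fix $\beta\in(0,1)$.

**Cases 3 and 4.** For a large threshold $h$, put $s=6h/\beta$. By (7), a stage with these parameters exists with length

$$n(h)=O(h^{1/k})\ \text{ in Case 3},\qquad n(h)=\frac{\log h}{\log\delta}+O(1)\ \text{ in Case 4}.$$

Its length and mean energy are at most $h^{c_1}$ for a constant $c_1$. Use three stages, in the order $1,2,3$, with

$$h_3^2=2\ell,\qquad h_2^2=2c_1\log h_3,\qquad h_1^2=2c_1\log h_2.$$

In normal operation, stage $j+1$ is reached with probability at most $e^{-h_j^2/2}=h_{j+1}^{-c_1}$. So we may take $\mathcal E=h_1^{c_1}+2$. The alarm probability is at most $e^{-h_3^2/2}=\alpha$. Under attack the pass probability is at most $\beta$, and we may take $\tau=n(h_1)+n(h_2)+n(h_3)$.

Let $q=h_1^{-2c_1}$. Then $q\mathcal E\to0$ and $1/q=O((\log\log\ell)^{c_1})=o(\log\ell)$. By (11), $D=O(\ell^{1/(2k)})$ in Case 3. In Case 4,

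$$D\le\frac{1+o(1)}{1-\beta}\cdot\frac{\log\ell}{2\log\delta}.$$

Let $\beta\to0$.

**Case 5.** There is $\zeta_d$ with $\mathbf G_d\zeta_d=0$ and $|\mathbf F_d\zeta_d|=1$, so a stage of length $d$ exists for every $s$. Let $\kappa$ be the first $j\ge1$ with $a_j\ge\ell$. Then $\kappa\le\log^*(1/\alpha)$. Use $\kappa$ stages with

$$h_j^2=4\min\{a_j,\ell\},\qquad s_j=4j^2h_j/\beta.$$

In normal operation, stage $j\ge2$ is reached with probability at most $e^{-2a_{j-1}}=a_j^{-2}$. Its mean energy is at most $cj^4a_j/\beta^2$. Since $\sum_jj^4/a_j<\infty$, the bound $\mathcal E$ can be chosen independently of $\alpha$. The alarm probability is at most $e^{-2\ell}\le\alpha$.

Under attack the pass probability is at most $\sum_j\beta/(2j^2)\le\beta$, and we may take $\tau=d\kappa$. Choose a constant $q$ with $q\mathcal E\le\min\{\beta,\varepsilon/c_0\}$. Apply (11), let $\alpha\to0$, and then let $\beta\to0$. ∎

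**Remark 2.** Proposition 3 conditions on the entire past. Theorem 1 therefore remains true if the attacker is told all inputs and keys before time $\nu$.

### C. Optimality

We now show that no policy does better, which completes the main result.

**Theorem 2.** *In the model of Sections II and III, fix $\varepsilon>0$ and let $\alpha\to0$. Then*

$$D^*(\alpha)=(1+o(1))\,\mathcal D(\alpha)\quad\text{in Cases 1, 2, 4 and 5},$$

*and $D^*(\alpha)\asymp\mathcal D(\alpha)$ in Case 3.*

*Proof.* By Theorem 1, only the lower bounds remain. Fix an admissible policy. All estimates below are uniform over such policies. Since $U\succ0$, the long-run average of $\mathbb E|u(t)|^2$ is at most $c$.

We first explain how $\nu$ is chosen. Let $n\ge1$, and let $Y_\nu\ge0$ be random variables whose means have long-run average at most $\bar Y>0$. By (5), the long-run average of $\mathbb P(T_\nu\le n)/(n\alpha)+\mathbb EY_\nu/\bar Y$ is at most $2$. Hence some $\nu$ satisfies

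$$\mathbb P(T_\nu\le n)\le3n\alpha,\qquad\mathbb EY_\nu\le3\bar Y.\tag{13}$$

Let $\mathcal G_j$ be generated by all the keys and $y(0),\dots,y(\nu+j)$. Equivalently, it is generated by $\mathcal G_0$ and $r(\nu+1),\dots,r(\nu+j)$. The measures $\mathbb P$ and $\mathbb P^a$ agree on $\mathcal G_0$. Under $\mathbb P$, these residuals are white and independent of $\mathcal G_0$.

**Cases 1 and 2.** Let $\Phi$ solve $\Phi G=F$. In Case 1 take it contractive, and in Case 2 take it stable and rational. The attacker sends $z=\Phi o+\tilde w$. By (3) and (4), $r=\Phi e+\tilde w$ after time $\nu$, whatever inputs the defender applies.

The private noise $\tilde w$ is the sum of two independent parts. One is the response of $\Phi$ to simulated tap noise at negative times. The other is stationary Gaussian noise whose spectral density is the positive part $(I-\Phi\Phi^*)_+$. The residual after $\nu$ is then stationary, Gaussian and independent of $\mathcal G_0$, with spectral density

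$$\Sigma=\Phi\Phi^*+(I-\Phi\Phi^*)_+.$$

In Case 1, $\Sigma=I$, so the defender's data have exactly their normal law. Averaging over $\nu$ and using (5) gives

$$D\ge\sum_{n\ge0}(1-n\alpha)_+\ge\frac1{2\alpha}.$$

In Case 2, $I\preceq\Sigma\preceq cI$. Let $Z_n=\log(d\mathbb P^a/d\mathbb P)$ on $\mathcal G_n$. By the Kolmogorov–Szegő formula for the Gaussian entropy rate,

$$\frac1n\mathbb E^aZ_n\to\frac1{4\pi}\int_{-\pi}^{\pi}(\operatorname{tr}\Sigma-p-\log\det\Sigma)\,d\omega=\mathcal I(\Phi).$$

The variance of $Z_n$ is $O(n)$, because the covariance matrices of the residuals have eigenvalues in $[1,c]$. Fix $\eta\in(0,\frac12)$, take $n=\lfloor(1-2\eta)\ell/\mathcal I(\Phi)\rfloor$, and choose $\nu$ by (13). Chebyshev's inequality gives

$$\mathbb P^a(T_\nu\le n)\le\mathbb P^a\big(Z_n>(1-\eta)\ell\big)+3n\alpha\,e^{(1-\eta)\ell}\to0.$$

Thus $D\ge(1-o(1))n$. Let $\eta\to0$ and $\mathcal I(\Phi)\to\mathcal I$.

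**Cases 3 and 4.** Choose $\varrho\in(0,1)$ with $\|F_j\|+\|G_j\|\le c\varrho^j$. Apply (13) with

$$Y_\nu=\sum_{t<\nu}\varrho^{\nu-t}|u(t)|^2,\qquad\bar Y=c.$$

Let $\mathbf f$ and $\mathbf g$ be the responses of $F$ and $G$, at times $\nu+1,\dots,\nu+n$, to the inputs before $\nu$. They are $\mathcal G_0$-measurable, and the Cauchy–Schwarz inequality gives $|\mathbf f|^2+|\mathbf g|^2\le cY_\nu$.

The attacker forms $z$ by applying $\Phi^\circ$ to the tap readings after $\nu$ and adding standard white noise $\tilde{\mathbf w}$. Since $\mathbf\Phi_n^\circ\mathbf G_n=\mathbf F_n$, all inputs from $\nu$ on cancel, and

$$\mathbf r=(\mathbf\Phi_n^\circ\mathbf g-\mathbf f)+\mathbf\Phi_n^\circ\mathbf e+\tilde{\mathbf w}.$$

Given $\mathcal G_0$, this vector is Gaussian with covariance $I+\mathbf\Phi_n^\circ\mathbf\Phi_n^{\circ T}$. By (6), the Kullback–Leibler divergence on $\mathcal G_n$ satisfies

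$$\mathrm{KL}(\mathbb P^a\|\mathbb P)\le\tfrac12\mathbb E|\mathbf\Phi_n^\circ\mathbf g-\mathbf f|^2+\tfrac12\|\mathbf\Phi_n^\circ\|_{\rm Fro}^2\le c\,n^{2k}\delta^{2n}.$$

When $3n\alpha<1$, the data processing inequality yields

$$\mathbb P^a(T_\nu\le n)\le\frac{c\,n^{2k}\delta^{2n}+\log2}{\ell-\log(3n)}.$$

In Case 3, take $n=\lfloor c_2\ell^{1/(2k)}\rfloor$ with $c_2>0$ small. The bound is eventually at most $1/2$, so $D\ge n/2$. In Case 4, take $n=\lfloor(1-\eta)\log\ell/(2\log\delta)\rfloor$. The bound tends to zero, so $D\ge(1-o(1))n$. Let $\eta\to0$.

**Case 5.** We first find a polynomial $\Phi$ such that $F-\Phi G$ is divisible by $\lambda^d$. For $d=1$ take $\Phi=0$. For $d\ge2$, finiteness of $\gamma_{d-1}$ means that $\ker\mathbf G_{d-1}\subseteq\ker\mathbf F_{d-1}$. So the last block row of $\mathbf F_{d-1}$ can be written as $[\Phi_{d-2},\dots,\Phi_0]\mathbf G_{d-1}$, and these coefficients define $\Phi$.

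The attacker sends $z=\Phi o+\tilde w$, with $\tilde w$ standard white noise. After time $\nu$,

$$r=\chi-\varphi,\qquad\chi=\Phi e+\tilde w,\qquad\varphi=(F-\Phi G)u.$$

Put $V_j=\sum_{i=1}^j|\varphi(\nu+i)|^2$. Since $\varphi(t)$ depends only on inputs up to $t-d$, the variable $V_{j+d}$ is $\mathcal G_j$-measurable. Take $n=d\log^*(1/\alpha)$. As $F-\Phi G$ is stable, (13) with $Y_\nu=V_n$ provides a $\nu$ for which $\mathbb EV_n\le cn$.

We compare $\mathbb P^a$ with $\mathbb P$ through an intermediate law $\mathbb P^0$. It agrees with them on $\mathcal G_0$, and makes $\chi=r+\varphi$ standard white noise independent of $\mathcal G_0$. On $\mathcal G_j$,

$$\frac{d\mathbb P^0}{d\mathbb P}=\exp\Big(-\sum_{i=1}^j\langle\varphi(\nu+i),r(\nu+i)\rangle-\frac{V_j}2\Big).$$

The square of this density, multiplied by $e^{-V_j}$, has $\mathbb P$-mean one. By Cauchy–Schwarz, every $\mathcal B\in\mathcal G_j$ satisfies

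$$\mathbb P^0(\mathcal B,\,V_j\le b)\le\big(e^b\,\mathbb P(\mathcal B)\big)^{1/2}.$$

Under $\mathbb P^a$, the vector $(\chi(\nu+i))_{i=1}^n$ is centered, Gaussian and independent of $\mathcal G_0$. Its covariance eigenvalues $\sigma_i$ lie in $[1,c_3]$ for a constant $c_3$. With $s=1/(2c_3)$, on $\mathcal G_n$,

$$\mathbb E^0\Big(\frac{d\mathbb P^a}{d\mathbb P^0}\Big)^{1+s}=\prod_i\sigma_i^{-s/2}\big(1-s(\sigma_i-1)\big)^{-1/2}\le2^{np/2}.$$

Put $\vartheta=s/(2+2s)$. Hölder's inequality now gives

$$\mathbb P^a(\mathcal B,\,V_j\le b)\le2^{np/2}\big(e^b\,\mathbb P(\mathcal B)\big)^{\vartheta},\qquad\mathcal B\in\mathcal G_j,\ j\le n.\tag{14}$$

Let $b_1=n^2$ and $b_{i+1}=e^{2b_i}$. Let $\kappa$ be the largest index with $b_{\kappa+1}\le1/\alpha$. Since $b_{\kappa+1}\ge a_\kappa$, we have $\kappa d\le n$. Since $4b_{i+1}\le e^{4b_i}$ and $b_{\kappa+2}>1/\alpha$,

$$\log^*(1/\alpha)\le\kappa+1+\log^*(4n^2).$$

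Hence $\kappa d=(1-o(1))n$.

If $T_\nu\le\kappa d$, then one of the following occurs:

- (a) $V_d>b_1$;
- (b) $V_{id}\le b_i$ and $V_{(i+1)d}>b_{i+1}$ for some $1\le i<\kappa$;
- (c) $V_{\kappa d}\le b_\kappa$ and $T_\nu\le\kappa d$.

Event (a) lies in $\mathcal G_0$, so Markov's inequality bounds its probability by $c/n$. In (b), the event $\{V_{(i+1)d}>b_{i+1}\}$ lies in $\mathcal G_{id}$ and has $\mathbb P$-probability at most $cne^{-2b_i}$. In (c), the event $\{T_\nu\le\kappa d\}$ lies in $\mathcal G_{\kappa d}$ and has $\mathbb P$-probability at most $3n\alpha\le3ne^{-2b_\kappa}$. Applying (14) to (b) and (c), and using $b_i\ge n^2$, we obtain

$$\mathbb P^a(T_\nu\le\kappa d)\le\frac cn+n\,2^{np/2}\big(cne^{-n^2}\big)^{\vartheta}\to0.$$

Thus $D\ge(1-o(1))\,d\log^*(1/\alpha)$. ∎

**Remark 3.** These results delimit the destabilization principle of [1]. In Cases 1 and 2 the attacker can keep the residual stationary under every policy. In Case 4 the defender can force residuals of order $\delta^n$ within $n$ steps, and the attacker can prevent any larger exponential rate. The rate is a design parameter in [1], whereas here it is fixed by a zero of the tap.

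**Remark 4.** For $G=0$, Case 5 holds and $d$ is the first $j$ with $F_j\ne0$. This is also the first $j$ with $CA^{j-1}B\ne0$. Hence replay can be detected with expected delay at most $(1+o(1))d\log^*(1/\alpha)$ under any positive loss budget. The matching lower bound concerns the worst attacker without a tap, who need not repeat a recording literally.

**Remark 5.** The leading terms in Cases 1, 2, 4 and 5 do not depend on $\varepsilon$, but the lower-order terms may be large when $\varepsilon$ is small. We have not determined the leading constant in Case 3. The results rely on an exact Gaussian model and on rare large inputs. They do not cover actuator saturation, model error, or an attack time chosen adaptively from the observations.

## V. ILLUSTRATIVE EXAMPLE

Consider the integrator $A=B=C=1$ with $Q=1$, $R=2$ and $W=U=1$. Then $\Sigma_e=2$, $H=4$, $L=1/2$ and $F(\lambda)=\lambda/(2-\lambda)$. Table II applies Theorem 2 to several taps with noise level $\sigma>0$.

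**Table II. Optimal delay for the integrator**

| Tap $G(\lambda)$ | $\Phi=F/G$ | $D^*(\alpha)$ |
|---|---|---|
| $\lambda(2-\lambda)/\sigma$, $\sigma\le1$ | $\sigma/(2-\lambda)^2$ | $\sim1/(2\alpha)$ |
| $\lambda(2-\lambda)/\sigma$, $\sigma>1$ | $\sigma/(2-\lambda)^2$ | $\sim\log(1/\alpha)/\mathcal I$ |
| $\lambda(1-\lambda)/\sigma$ | $\sigma/((2-\lambda)(1-\lambda))$ | $\asymp\sqrt{\log(1/\alpha)}$ |
| $\lambda(1-2\lambda)/\sigma$ | $\sigma/((2-\lambda)(1-2\lambda))$ | $\sim\log\log(1/\alpha)/\log4$ |
| $\lambda^2(2-\lambda)/\sigma$ | not causal | $\sim\log^*(1/\alpha)$ |

In the second row the solution $\Phi$ is unique, and (8) becomes

$$\mathcal I=\frac1{2\pi}\int_{-\pi}^{\pi}\psi\Big(\frac{\sigma^2}{(5-4\cos\omega)^2}\Big)\,d\omega.$$

For a given $\sigma\le1$, the taps in the first, fourth and fifth rows have the same gain at every frequency. The first attacker is undetectable. The other two are detected in doubly logarithmic and iterated logarithmic time, respectively, however small $\sigma$ is. The attacker's signal-to-noise spectrum therefore does not determine the detection delay, which also depends on the phase of the tap.

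## References

[1] A. Khazraei, H. Kebriaei, and F. R. Salmasi, "An optimal linear dynamic detection method for replay attack in cyber-physical systems," arXiv:1908.00090, 2019.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Allerton Conference on Communication, Control, and Computing*, 2009.

[3] Y. Mo, S. Weerakkody, and B. Sinopoli, "Physical authentication of control systems," *IEEE Control Systems* 35.1 (2015): 93–109.

[4] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," arXiv:1606.08741, 2016.

[5] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Sequential detection of replay attacks," arXiv:2012.10748, 2020.

[6] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy," arXiv:2201.09389, 2022.

[7] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

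[8] R. S. Smith, "Covert misappropriation of networked control systems: Presenting a feedback structure," *IEEE Control Systems* 35.1 (2015): 82–92.

[9] S. Weerakkody, Y. Mo, and B. Sinopoli, "Detecting integrity attacks on control systems using robust physical watermarking," *IEEE Conference on Decision and Control*, 2014.

[10] Y. Shoukry et al., "Attack resilience and recovery using physical challenge response authentication for active sensors under integrity attacks," arXiv:1605.02062, 2016.

[11] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Annals of Statistics* 2 (1974): 367–373.

[12] A. Ferrante, N. Laurenti, C. Masiero, M. Pavon, and S. Tomasin, "On the error region for channel estimation-based physical layer authentication over Rayleigh fading," *IEEE Transactions on Information Forensics and Security* 10 (2015).

[13] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Transactions on Automatic Control* 58.11 (2013): 2715–2729.

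[14] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," arXiv:1704.00748, 2017.

[15] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Annals of Statistics* 17.2 (1989): 793–800.

[16] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729, 2012.

[17] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Transactions on Information Theory* 56.1 (2010); arXiv:0812.2709.

[18] R. B. Leech, "Factorization of analytic functions and operator inequalities," *Integral Equations and Operator Theory* 78 (2014): 71–73.

[19] R. Radner, "Team decision problems," *Annals of Mathematical Statistics* 33 (1962): 857–881.

[20] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory* 44.7 (1998): 2917–2929.
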